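# Scheduling Dependent Unit Jobs on Unpredictable Workstations: The Optimal Throughput Ratio Is $N^{(1+o(1))/\log^* N}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A user wants to execute a parallel program repeatedly on workstations whose availability is set by an adversary. The program is known in advance and consists of $N$ unit jobs with arbitrary precedence constraints. We compare the number of executions she completes with the number completed by a scheduler that knows the future. The classical greedy argument bounds the ratio by $O(\sqrt N)$.

We show that the optimal competitive ratio is
$$N^{(1+o(1))/\log^* N},$$
where $\log^*$ is the iterated logarithm. The upper bound is attained by a deterministic polynomial-time algorithm, which prepares fewer than $\log N$ schedules in advance and serves them in rotation. The lower bound holds for randomized algorithms with unlimited computing time, even on series-parallel programs.

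The same answer holds for equal-length jobs in the model of Awerbuch, Azar, Fiat and Leighton, where a long job must be committed to a single workstation and loses its work if moved. There, as in their results for chains, the algorithm is randomized, the adversary is oblivious, and the user's jobs are shorter than the benchmark's by a factor $\Theta(\log n)$, where $n$ is the number of workstations.

## 1 Introduction

Awerbuch, Azar, Fiat and Leighton [AAFL96] asked how much of the idle time in a network of workstations can be used by someone who cannot predict it. They found that a randomized scheduler can almost always choose a workstation that will finish a job, although the past says nothing about the future. Their statement of the problem allows precedence constraints, but their theorems concern chains of jobs and collections of unrelated chains.

A general program raises a second difficulty. Some parts of it need many workstations briefly, while others need a few for a long time. Idle capacity is useful only if the right part of the program is ready when it appears. Thus the order in which jobs are run is itself a bet on the future. In this paper, we determine the cost of that bet.

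### 1.1 Running a Program on Borrowed Workstations

A *program* $G$ is a set of at most $N$ jobs with a strict partial order $\prec$. A job is *ready* when all its predecessors are complete. A user, Carol, knows $G$ and has access to $n$ workstations. An adversary, who knows her algorithm but not her coin tosses, fixes which workstations are available at each step.

We begin with the *unit model*. Every job takes one step. At the start of step $t$, Carol learns the number $m_t$ of available workstations, and she may run up to $m_t$ ready jobs.

A *phase* is an interval of steps in which a clairvoyant scheduler, who knows the whole availability pattern, can execute $G$ from beginning to end. We ask how many disjoint phases Carol needs in order to execute $G$ once.

To express this as a competitive ratio, suppose that $G$ is executed repeatedly, each execution starting after the previous one ends. Let $\mathrm{ALG}(t)$ be the number of executions that Carol completes by step $t$. Let $\mathrm{OPT}(t)$ be the largest number of disjoint phases in the first $t$ steps. Carol is *$R$-competitive* on $G$ if
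$$E[\mathrm{ALG}(t)]\ge \mathrm{OPT}(t)/R-C$$
for all patterns and all $t$, where $C$ depends on neither. When $m_t$ is constant, this is the usual ratio of makespans, and greedy scheduling achieves $R=2$ [Gra66].

For arbitrary patterns and all sufficiently large $N$, we prove that the best ratio attainable on all programs satisfies
$$N^{1/(\log^*N+c_0)}\ \le\ R\ \le\ N^{1/(\log^*N-4)},$$
where $c_0$ is an absolute constant (Theorems 3.1 and 4.4). The upper bound is deterministic and takes polynomial time. The lower bound applies to all randomized algorithms.

In particular, ratio $O(N^\epsilon)$ is attainable for every fixed $\epsilon>0$, but ratio $N^{1/\log\log\log N}$ is not. The result is asymptotic: the constant in $O(N^\epsilon)$ grows like a tower of height about $1/\epsilon$.

### 1.2 Jobs That Require a Commitment

The *commitment model* is the model of [AAFL96]. Each of Carol's jobs needs $d$ available steps on one workstation. She learns whether a workstation was available only after the step. A job can be on only one workstation at a time, and moving it destroys its work.

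The guarantees of [AAFL96] assume that some workstation is available for $\Theta(d\log n)$ steps. We allow the same *slack*: phases are defined using jobs that need $D=\Theta(d\log n)$ available steps on one workstation.

With this slack, the optimal randomized ratio is again $N^{(1+o(1))/\log^*N}$ (Theorems 3.4 and 4.4). The upper bound holds for every $n\ge2$, and the lower bound uses $n=N$. Section 5.1 treats jobs of unequal lengths, with more slack and free time-sharing.

### 1.3 Where the Iterated Logarithm Comes From

Describe a short stretch of a schedule by roughly how many jobs it contains. Describe a longer stretch by its size and by the *set* of descriptions that occur in it many times. After $k$ rounds of this, each increasing the size by a factor $N^{1/k}$, we have described the whole schedule. The number of possible descriptions is a tower of height about $k$.

We show that one precomputed plan can be carried out in about $N^{1/k}$ phases that share a description, however they differ in other respects. The tower remains harmless until $k$ is nearly $\log^*N$.

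The lower bound runs this process in the other direction. Given $2m$ availability patterns that cannot substitute for one another, we obtain $2^m$ such patterns by cycling through subsets of them. After about $\log^*s$ rounds, each of $s$ program stages can be given patterns of its own. A scheduler that makes one wrong guess then finds the rest of the phase nearly useless.

### 1.4 Additional Previous Work

Arora, Blumofe and Plaxton [ABP98] analyzed greedy scheduling and work stealing when an adversary varies the number of processors. Their bounds are stated in terms of total work and longest chain. The greedy argument gives ratio $O(\sqrt N)$ in our unit model, which is the best earlier guarantee that we know of. Section 5.2 recalls this argument and shows that a scheduler needs $\Omega(\sqrt N)$ phases if it discovers the program while running it.

Bender and Rabin [BR02] studied parallel programs on processors of different speeds. Dolev and Warmuth [DW85] studied special precedence orders when the sequence $m_t$ is known. Malewicz, Rosenberg and Yurkewych [MRY06] sought orders that maximize the number of ready jobs at all times; such orders exist only for some programs. The recent lower bounds of [ADPZ26] concern schedulers that do not know the precedence graph.

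Several of our tools have precedents. Chudak and Shmoys [CS99] use a linear program with load and chain constraints to assign jobs to speed classes. Ours assigns jobs to a tree of types. Classifying words by their subsequences, and decomposing words to bounded depth, are ideas of Simon [Sim75, Sim90], although we do not use his theorems. Letting processors draw tasks at random is standard in asynchronous computing [MPS92]. Apart from polynomial-time linear programming, the only outside result that we use is Theorem 2.3 of [AAFL96].

### 1.5 Outline of the Paper

Section 2 constructs a small collection of plans for a program. Section 3 shows how to follow them on-line in each model. Section 4 proves the lower bound, and Section 5 contains extensions.

Logarithms are to base 2 unless indicated. We put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, so that $\log^*N$ is the least $i$ with $\mathrm{tow}(i)\ge N$.

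## 2 Preparing a Few Plans for Every Future

We first set up a description of schedules that serves both models.

A *trace* is a finite multiset of intervals of steps, and a *subtrace* is a submultiset. We write $|X|$ for the number of intervals in $X$. We write $X<Y$ if every interval of $X$ ends before every interval of $Y$ begins, and we call a sequence $X_1<X_2<\cdots$ *ordered*.

A *trace of $G$* has one interval $I_v$ for each job $v$, with $I_u<I_v$ whenever $u\prec v$. Every phase supplies one: let $I_v$ extend from the first to the last step of the clairvoyant's run of $v$.

A *plan* is a partition of the jobs into a sequence of nonempty *batches* $A_1,\dots,A_m$, such that all predecessors of a job lie in earlier batches. For an integer $\Lambda\ge1$, a sequence of batches *$\Lambda$-fits* in a trace if the trace has subtraces
$$X_{1,1}<\dots<X_{1,\Lambda}<X_{2,1}<\dots<X_{m,\Lambda}
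\qquad\text{with } |X_{l,p}|\ge|A_l| .$$
Informally, the clairvoyant's activity shows that there was enough capacity to run each batch $\Lambda$ times, in the right order.

### 2.1 Sorting Schedules into Types

Fix $k\ge1$ and let $B=\lfloor N^{1/k}\rfloor+1$, so that $N<B^k$. There are no $0$-types. For $1\le i\le k$, a nonempty trace $X$ with $|X|<B^i$ has the *$i$-type* $(e,F)$, where

- $e=\lfloor\log_B|X|\rfloor$, and
- $F$ is the set of $(i-1)$-types $\rho$ such that $X$ has $B$ ordered subtraces of type $\rho$.

The number of possible $i$-types is $M_i$, where $M_0=0$ and $M_i=i\,2^{M_{i-1}}$. Put $M=M_k$. Note that $M_i\le M-1$ for $i<k$.

**Lemma 2.1** *A trace of $i$-type $(e,F)$ can be partitioned into a sequence of possibly empty parts*
$$Y_1,C_1,Y_2,C_2,\dots,Y_{MB},C_{MB}$$
*with two properties. Each nonempty $Y_l$ has an $(i-1)$-type that belongs to $F$. If $I<J$ are intervals of the trace, then either $I$ lies in an earlier part than $J$, or both lie in the same $Y_l$.*

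**Proof:** Call a subtrace *exceptional* if it is nonempty and does not have an $(i-1)$-type in $F$. Choose $t_0$ before all the intervals. Given $t_{l-1}$, let $t_l$ be the first step for which the intervals contained in $(t_{l-1},t_l]$ form an exceptional subtrace $Z_l$. If there is no such step, put $t_l=\infty$ and stop.

The $Z_l$ are ordered. At most $B-1$ of them have size at least $B^{i-1}$. Each of the others has a type outside $F$, and each such type occurs at most $B-1$ times by the definition of $F$. There are thus at most $M(B-1)$ subtraces $Z_l$, and the process stops with $l\le MB$.

Consider the intervals that begin in $(t_{l-1},t_l]$. Put those that end before $t_l$ in $Y_l$, and the rest in $C_l$. By the choice of $t_l$, the part $Y_l$ is not exceptional. Every interval of $C_l$ contains $t_l$, so any interval that follows it belongs to a later part. Any interval that follows a member of $Y_l$ begins after $t_{l-1}$, so it belongs to $Y_l$ or to a later part. □

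### 2.2 Computing a Plan for Each Type

Fix a $k$-type $\tau$, and unfold it into a tree as follows. The root has depth $0$ and label $\tau$. A node $a$ at depth $j$ is labelled by a $(k-j)$-type $(e_a,F_a)$, and has one child labelled by each member of $F_a$. Every node has at most $M-1$ children, and all depths are less than $k$.

Let $\lambda_j=(3MB)^{-j}$. The linear program $\mathrm{LP}(\tau)$ has a variable $\phi(v)\in[0,1]$ for each job, and variables $x_v(a),y_v(a)\ge0$ for each job and node. It requires $x_v(\mathrm{root})=1$ for every $v$. For every node $a$, at depth $j$, it also requires
$$x_v(a)=y_v(a)+\sum_{b\text{ child of }a}x_v(b)\qquad\text{for all }v,\tag{1}$$
$$\phi(v)-\phi(u)\ge\lambda_j\,\big(x_v(a)-x_u(a)\big)\qquad\text{for }u\prec v,\tag{2}$$
$$\phi(v)-\phi(u)\ge\lambda_{j+1}\,y_v(a)\qquad\text{for }u\prec v,\tag{3}$$
$$\sum_v y_v(a)\le (MB)^jB^{e_a+1}.\tag{4}$$
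Each job sends a unit of flow down the tree. The amount $x_v(a)$ reaches $a$, and the amount $y_v(a)$ stops there. The value $\phi(v)$ is the job's position on an artificial clock.

**Lemma 2.2** *If $G$ has a trace of $k$-type $\tau$, then $\mathrm{LP}(\tau)$ is feasible.*

**Proof:** Identify jobs with their intervals. We recursively define *pieces*. Each piece is attached to a node labelled by its type, and owns a segment of $[0,1]$. The whole trace is attached to the root and owns $[0,1]$.

Suppose that a piece is attached to a node $a$ at depth $j$ and owns $[\beta,\beta+\lambda_j]$. Partition it by Lemma 2.1. Each nonempty $Y_l$ becomes a piece attached to the appropriate child of $a$, and owns
$$[\beta+(3l-2)\lambda_{j+1},\ \beta+(3l-1)\lambda_{j+1}].$$
For $v\in C_l$, set $\phi(v)=\beta+3l\lambda_{j+1}$ and $y_v(a)=1$. All these segments and points lie in the parent's segment. Set $x_v(a)=1$ if $v$ belongs to a piece attached to $a$. All other flow variables are zero.

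Constraint (1) is immediate. Constraint (4) holds because at most $(MB)^j$ pieces are attached to $a$, and each has fewer than $B^{e_a+1}$ jobs.

We claim that if $v$ lies in a piece owning $[\beta,\beta+\lambda_j]$, and $u\prec v$ lies outside this piece, then $\phi(u)\le\beta-\lambda_j$. If $u$ is in the parent piece, it is in an earlier part, and the claim follows from the spacing above. Otherwise, induction on the depth shows that $\phi(u)$ is at most the left endpoint of the parent's segment. That endpoint is at most $\beta-\lambda_j$. The claim gives (2) whenever its right side is positive.

Next let $y_v(a)=1$, so that $v$ belongs to a part $C_l$ of a piece at $a$. A predecessor $u$ lies in an earlier part or outside the piece. In either case $\phi(u)\le\phi(v)-\lambda_{j+1}$. This gives (3) whenever its right side is positive.

Every job has $y_v(a)=1$ for some $a$. Hence $u\prec v$ implies $\phi(u)<\phi(v)$, which covers the remaining cases of (2) and (3). □

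We now turn any feasible solution into a plan. Let
$$\theta_j=(2M)^{-j},\qquad \mu_j=\theta_j\lambda_j=(6M^2B)^{-j}.$$
The procedure $\mathrm{Split}(S,a)$ takes a set of jobs and a node at depth $j$. Its *precondition* is that $x_v(a)\ge\theta_j$ for all $v\in S$, and that $\phi(S)$ lies in an interval of length $\mu_j$.

The procedure divides this interval into $6M^2B$ subintervals of length $\mu_{j+1}$, and thereby divides $S$ into *slabs*. It handles the slabs $Z$ from left to right, as follows.

1. Output the set $\{v\in Z: y_v(a)\ge2\theta_{j+1}\}$ as a batch.
2. For each child $b$ of $a$ in turn, let $S_b$ consist of the jobs $u\in Z$ not yet output for which some $v\in Z$ satisfies $u\preceq v$ and $x_v(b)\ge2\theta_{j+1}$. Call $\mathrm{Split}(S_b,b)$.

Empty batches and calls on empty sets are omitted. Let $\mathcal P_\tau$ be the output of Split on all the jobs and the root.

**Lemma 2.3** *Every call satisfies its precondition, and $\mathcal P_\tau$ is a plan.*

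**Proof:** The first call satisfies the precondition. If $u$ is placed in $S_b$ on account of $v$, then (2) gives
$$x_u(b)\ge x_v(b)-\mu_{j+1}/\lambda_{j+1}\ge\theta_{j+1}.$$
Hence all later calls satisfy it too.

The right side of (1) has at most $M$ terms. For $v\in S$, one of them is therefore at least $\theta_j/M=2\theta_{j+1}$. So every job is placed in a batch or passed to a subcall.

Let $u\prec v$ belong to $S$. By (3), the slab of $u$ is no later than that of $v$. Suppose that they share a slab. Then $v$ is not output in Step 1, since (3) would give $\phi(v)-\phi(u)\ge2\mu_{j+1}$. So $v$ is placed in some $S_b$. By transitivity, $u$ has already been output or is placed in $S_b$ as well. Induction on the height of $a$ completes the proof. □

### 2.3 Fitting the Plan into the Future

**Lemma 2.4** *The plan $\mathcal P_\tau$ $\Lambda$-fits in the union of any $2\Lambda B(8M^3)^k$ ordered traces of type $\tau$.*

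**Proof:** For a call $\Gamma$ at node $a$, define
$$\mathrm{cost}(\Gamma)=\sum_{A}\Lambda\left\lceil\frac{|A|}{B^{e_a}}\right\rceil+\sum_{\Gamma'}\left\lceil\frac{\mathrm{cost}(\Gamma')}{B}\right\rceil .$$
Here $A$ ranges over the batches that $\Gamma$ itself outputs in Step 1, and $\Gamma'$ over its immediate subcalls.

We show by induction that the whole output of $\Gamma$ $\Lambda$-fits in any $\mathrm{cost}(\Gamma)$ ordered traces of type $(e_a,F_a)$. Allot consecutive traces to the batches and subcalls, in order of output and in the numbers displayed. Each trace has at least $B^{e_a}$ intervals, which suffices for the batches. Each trace also contains $B$ ordered subtraces of every child's type, which suffices for the subcalls.

It remains to bound the cost of the first call. A call has at most $6M^3B$ batches and subcalls. So there are at most $(6M^3B)^j$ calls at depth $j$, and the ceilings add at most $6M^3B\Lambda$ to the cost of each.

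Let $N_a$ be the number of jobs output in Step 1 by all the calls at $a$. By (4),
$$N_a\le(2M)^{j+1}(MB)^jB^{e_a+1}.$$
There are at most $M^j$ nodes at depth $j$. Unrolling the recursion, we bound the cost by
$$\sum_{j=0}^{k-1}\frac{\Lambda}{B^j}\Big[(6M^3B)^{j+1}+\sum_{a\text{ at depth }j}\frac{N_a}{B^{e_a}}\Big]
\le\Lambda B\sum_{j=1}^{k}\big[(6M^3)^j+(2M^3)^j\big]\le2\Lambda B(8M^3)^k.\quad\Box$$

**Theorem 2.5** *In time polynomial in $N$ and $M^k$, one can compute at most $M$ plans for $G$ with the following property. For every $\Lambda\ge1$ and every sequence of*
$$R(\Lambda)=2\Lambda BM(8M^3)^k$$
*ordered traces of $G$, one of the plans $\Lambda$-fits in their union.*

**Proof:** Compute $\mathcal P_\tau$ for every $\tau$ whose linear program is feasible. Each tree has at most $M^k$ nodes, and Split makes at most $kN$ calls. Among the given traces, some type occurs at least $R(\Lambda)/M$ times. Apply Lemmas 2.2–2.4 to this type. □

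**Remark 2.6** By induction, $M_i+i+2\le\mathrm{tow}(i+1)$. Indeed, equality holds for $i=0$, and
$$M_i+i+2\le(2i+2)2^{M_{i-1}}\le2^{M_{i-1}+i+1}.$$
For $k=\log^*N-3$, we therefore have $M\le\mathrm{tow}(\log^*N-2)<\log N$. If $\Lambda\le(\log N)^{O(1)}$, then
$$R(\Lambda)\le N^{1/k}(\log N)^{O(k)}\le\tfrac12N^{1/(\log^*N-4)}$$
for large $N$. Also $M^k\le N$ for large $N$, so the plans are computed in polynomial time.

## 3 Following the Plans On-line

Carol does not know which plan will fit, so she follows all of them. The *current batch* of a plan is its first batch containing a job that is not yet done. All unfinished jobs in this batch are ready. Work done on behalf of one plan counts for the others too. Carol never needs to identify the phases or their types.

### 3.1 Unit Jobs

Carol deals the available workstations to the plans in cyclic order, continuing the cycle from one step to the next. A workstation dealt to a plan takes an unfinished job from the plan's current batch that has not already been taken in this step. If there is none, it stays idle.

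**Theorem 3.1** *In the unit model, this deterministic algorithm completes the execution in progress within any $R(M)=2M^2(8M^3)^kB$ subsequent disjoint phases. Hence it is $O(N^{1/k})$-competitive for each fixed $k$. For large $N$ and $k=\log^*N-3$, it runs in polynomial time and is $N^{1/(\log^*N-4)}$-competitive.*

**Proof:** By Theorem 2.5, some plan $A_1,\dots,A_m$ $M$-fits in the traces of the phases. Let $J_l$ be the interval of steps spanned by $X_{l,1},\dots,X_{l,M}$. The clairvoyant runs at least $M|A_l|$ jobs in $J_l$. So this plan is dealt a workstation at least $|A_l|$ times in $J_l$.

If the earlier batches are complete when $J_l$ begins, each of these workstations either runs a new job of $A_l$ or finds that none remains. By induction, $A_l$ is complete when $J_l$ ends.

Thus $\mathrm{ALG}(t)\ge\lfloor\mathrm{OPT}(t)/R(M)\rfloor$. The last assertion follows from Remark 2.6. □

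### 3.2 Long Jobs

We turn to the commitment model, with $n\ge2$. Theorem 2.3 of [AAFL96] provides a randomized rule that assigns a single $d$-step job at most once, to a workstation that has just been available. Given $D_0\ge3d\log n$, the rule completes the job with probability $1-O(d\log n/D_0+1/n)$ on every fixed pattern in which some workstation is available for $D_0$ steps.

If $n$ is small, we add workstations that are never available. We can then fix an absolute constant $\alpha\ge1$ so that the success probability is at least $1/2$ when $D_0=\lceil\alpha d\log n\rceil$. We call this the *one-shot rule*. We assume that the clairvoyant's jobs have length $D\ge2D_0$.

Carol groups the available steps of each workstation into consecutive *blocks* of $D_0$ steps. When she sees that a block has begun, she chooses a plan uniformly at random. She *labels* the block with a uniformly random job from the batch of that plan that was current when the block began. Many blocks may carry the same label. A label only reserves a block; actual assignments are made in trials.

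If $v$ is not done and has no trial in progress, a *trial* of $v$ begins as soon as a block labelled $v$ begins. The trial includes all blocks labelled $v$ that begin while it lasts, and it ends as soon as one of these blocks ends.

During the trial, Carol applies the one-shot rule to $v$ with fresh coins. She counts a workstation as available only at the steps of the included blocks. When the trial ends, she declares $v$ *done* if it was completed, and otherwise kills it. Current batches are determined by these declarations.

Each block has one label, and no trial outlasts any of its blocks. Hence each job occupies at most one workstation, and each workstation holds at most one job.

For the analysis, condition on the history up to an arbitrary step, and consider the execution then in progress. Let $0<\delta<1/2$, and put
$$L=\lceil\log(2N/\delta)\rceil+1,\qquad \Lambda_1=\lceil M\ln(2NL/\delta)\rceil.$$

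**Lemma 3.2** *With probability at least $1-\delta/2$, no job has $L$ further trials that end in failure.*

**Proof:** Fix a job $v$, and fix all coins except those of the trials of $v$ that have not yet begun. The coins of a trial affect no label and no other job until the trial ends. So, given the earlier trials, the pattern presented to the one-shot rule is independent of its coins. If the trial ends, this pattern has a workstation available for $D_0$ steps.

Each new trial therefore ends in failure with conditional probability at most $1/2$. Allowing for one trial already in progress, $v$ fails $L$ times with probability at most $2^{-(L-1)}\le\delta/2N$. Sum over the jobs. □

Now fix $R(L\Lambda_1)$ subsequent disjoint phases, and a plan $\mathcal P=(A_1,\dots,A_m)$ that $L\Lambda_1$-fits in their traces. Divide the subtraces belonging to $A_l$ into $L$ consecutive groups of $\Lambda_1$. Let $J_{l,1}<\dots<J_{l,L}$ be the intervals spanned by these groups.

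We may suppose that each block draws in advance a random plan and a random job from *each* batch of that plan. Its label is then the job drawn from the current batch.

**Lemma 3.3** *With probability at least $1-\delta/2$, for every $l$, $p$ and $v\in A_l$, some block contained in $J_{l,p}$ draws $\mathcal P$ and $v$.*

**Proof:** The clairvoyant runs at least $\Lambda_1|A_l|$ jobs entirely inside $J_{l,p}$. A workstation that runs $r\ge1$ of them is available for at least $2rD_0$ steps of $J_{l,p}$. It therefore has at least $2r-1\ge r$ whole blocks there. Hence $J_{l,p}$ contains at least $\Lambda_1|A_l|$ blocks.

Each of them independently draws $\mathcal P$ and $v$ with probability at least $1/(M|A_l|)$. The probability that none does is at most $e^{-\Lambda_1/M}\le\delta/(2NL)$. There are at most $NL$ pairs $(v,p)$. □

**Theorem 3.4** *In the commitment model with $n\ge2$ and $D\ge2\lceil\alpha d\log n\rceil$, Carol completes the execution in progress within any $R(L\Lambda_1)$ subsequent disjoint phases with probability at least $1-\delta$. For large $N$ and $k=\log^*N-3$, she is $N^{1/(\log^*N-4)}$-competitive.*

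**Proof:** Assume the conclusions of Lemmas 3.2 and 3.3. Suppose inductively that $A_1,\dots,A_{l-1}$ are done when $J_{l,1}$ begins.

If some $v\in A_l$ is not done when $J_{l,L}$ ends, then $A_l$ is current throughout these intervals. Each $J_{l,p}$ then contains a block labelled $v$. The trial that includes this block ends inside $J_{l,p}$. So $v$ fails $L$ times, a contradiction.

For the last assertion, take $\delta=1/N$, so that $L\Lambda_1=O(\log^3N)$. We have $E[\mathrm{ALG}(t)]\ge(1-\delta)\lfloor\mathrm{OPT}(t)/R(L\Lambda_1)\rfloor$, and Remark 2.6 applies. □

## 4 Lower Bounds

We prove the lower bound in a *relaxed model with speed $\sigma\ge1$*. Phases are defined as in the unit model, and Carol learns $m_t$ at the start of step $t$. However, she works in continuous time. Each job needs one unit of work, and work is never lost. During step $t$, she may work on each ready job at rate up to $\sigma$, subject to a total rate of at most $\sigma m_t$.

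A scheduler for the unit model is a relaxed scheduler with $\sigma=1$. For the commitment model, replace step $t$ by $D$ steps in which the first $m_t$ workstations are available. A relaxed scheduler with $\sigma=D/d$ can imitate any commitment scheduler on this pattern and finish every job no later. So a lower bound in the relaxed model applies to both.

Fix integers $\sigma\ge1$ and $s\ge2$ such that $z=\sigma s$ is large. We construct a program on which the ratio is at least $s/2$.

### 4.1 Patterns That Cannot Replace One Another

Let $Q$ be an integer to be chosen below. For each letter $c\in\{1,\dots,6\}$, we define a program and a pattern.

- The program $G(c)$ consists of $Q^{2c-2}$ unrelated chains, each with $Q^{6-c}$ jobs. It has $Q^{c+4}$ jobs in all.
- The pattern $A(c)$ consists of $Q^{6-c}$ steps, each with $Q^{2c-2}$ available workstations.

For a word $w$, let $G(w)$ place the programs of its letters in series, so that each must finish before the next begins. Let $A(w)$ concatenate their patterns. The clairvoyant can execute $G(w)$ during $A(w)$.

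Carol's *progress* on a copy of $G(w)$ is the average, over the positions of $w$, of the fraction of that position's work that she has done. Call a set of words *$\epsilon$-separated* if the following holds for any two distinct members $u,u'$: during $A(u')$, Carol gains total progress at most $\epsilon$ on any family of copies of $G(u)$ that is totally ordered by precedence.

**Lemma 4.1** *The six letters are $(\sigma/Q)$-separated. Given $2m$ words of length $r$ that are $\epsilon$-separated, and an integer $q\ge1$, there are $2^m$ words of length $mqr$ that are $(m\epsilon+2/q)$-separated.*

**Proof:** During $A(c')$, Carol's total work on an ordered family of copies of $G(c)$ is at most
$$\sigma\,Q^{6-c'}\min\{Q^{2c-2},Q^{2c'-2}\}=\sigma\,Q^{c+4-|c-c'|}.$$
This proves the first assertion.

For the second, arrange the given words in $m$ pairs. For each choice of one word $v_i$ from each pair, form the word $(v_1v_2\cdots v_m)^q$. Call $v_1v_2\cdots v_m$ its *period*.

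Let $u,u'$ arise from different choices. Some word $v$ is chosen for $u$ but not for $u'$. An ordered family of copies of $G(u)$ consists of an ordered sequence of periods, each containing a copy of $G(v)$. The pattern $A(u')$ is made of the patterns of $mq$ given words, all different from $v$. So Carol gains at most $mq\epsilon$ on these copies of $G(v)$.

Of the periods on which she works during $A(u')$, all but the first and last are executed entirely during $A(u')$. She therefore works on at most $mq\epsilon+2$ periods. Each contributes at most $1/q$ to her progress. □

We need $9z$ separated words. Start from the number $9z$ and apply $K\mapsto2\lceil\log K\rceil$ until reaching $6$. List the resulting numbers in reverse as
$$6=K_0<K_1<\dots<K_\ell=9z.$$
If $K\le4y$ and $y\ge8$, then $2\lceil\log K\rceil\le4\log y$. Hence $\ell\le\log^*z+O(1)$. Put
$$\Pi=\prod_{j<\ell}(K_j/2),\qquad Q=128\,\Pi\sigma z,\qquad q=256\,\ell\,\Pi z.$$

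Apply Lemma 4.1 a total of $\ell$ times, keeping $K_j$ words after the $j$th application. This gives $9z$ words of length $\Pi q^\ell$, which we call *names*. They are $\epsilon$-separated with
$$\epsilon\le\Pi\,(\sigma/Q+2\ell/q)=\frac1{64z}.$$

### 4.2 A Program That Punishes One Wrong Guess

Choose distinct names $r_g$ and $u_{g,i}$ for $1\le g\le s$ and $1\le i\le8\sigma$. The program consists of $s$ *stages* in series. Stage $g$ has $8\sigma$ parallel *branches*. Branch $i$ is a copy of $G(r_g)$, called its *entrance*, followed by a copy of $G(u_{g,i})$.

This program is series-parallel. Since $\Pi\le(\log z)^{O(\ell)}$ and $\sigma\le z$, its number of jobs is at most
$$16z\,\Pi q^\ell Q^{10}\le z^{\ell+21}(\log z)^{O(\ell^2)}\le z^{\log^*z+c_1}\tag{5}$$
for an absolute constant $c_1$.

The adversary generates a phase as follows. For $g=1,\dots,s$ in turn, it chooses a branch $i_g$ uniformly at random and supplies $A(r_g)A(u_{g,i_g})$. It then supplies $A(r_g)A(u_{g,i})$ for each remaining branch $i$. All choices are independent, also between phases. The clairvoyant executes the branches in the order supplied.

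A phase contains the patterns of $16z$ names. Separation therefore gives the following fact.

$(*)$ In one phase, a copy of $G(w)$, where $w$ is a name, gains progress at most $1/4$ outside the occurrences of $A(w)$.

**Lemma 4.2** *During one occurrence of $A(r_g)$, Carol gains total progress at most $2\sigma$ on the entrances of any one copy of stage $g$.*

**Proof:** Consider the pattern $A(c)$ of a single letter of $r_g$. During it, Carol performs at most $\sigma Q^{c+4}$ work. So she gains at most $\sigma$ on all copies of $G(c)$ together.

For each branch and each of the five other letters, she gains at most $\sigma/Q$ by Lemma 4.1. Her total gain on single-letter programs is thus at most $\sigma+40\sigma^2/Q\le2\sigma$. Sum over the positions of $r_g$ and divide by its length. □

**Lemma 4.3** *Whatever has happened earlier, the expected number of stages that Carol finishes during a phase is at most $2$.*

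**Proof:** The stages of the successive executions form a single sequence. Let $H_0$ be the first unfinished stage when the phase begins. The later stages $H_1,H_2,\dots$ are untouched. Let $H_f$ be the first of them that is a copy of stage $s$. Then $H_1,\dots,H_f$ have increasing stage numbers.

Suppose that $H_j$, with $1\le j\le f$, is a copy of stage $g$. Let $E_j$ be the event that the entrance of its branch $i_g$ gains more than $1/2$ during the first occurrence of $A(r_g)$.

By Lemma 4.2, at most $4\sigma$ of the $8\sigma$ entrances gain that much. The choice $i_g$ is independent of everything that Carol sees or does up to the end of this occurrence. The events $E_1,\dots,E_{j-1}$ are determined by then. Hence
$$\Pr[E_1\cap\dots\cap E_j]\le2^{-j}.$$

If $E_j$ fails, then by $(*)$ this entrance has progress at most $3/4$ when $A(u_{g,i_g})$ ends. The copy of $G(u_{g,i_g})$ behind it is still untouched. Its pattern does not occur again in the phase, so by $(*)$ it is not finished. Thus Carol finishes $H_j$ in this phase with probability at most $2^{-j}$.

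Finally, by $(*)$, she cannot finish $H_f$ before $A(r_s)$ first occurs. Since $s\ge2$, all occurrences of $A(r_1)$ are then over. So she cannot finish $H_{f+1}$, which is a copy of stage 1. Counting $H_0$ as well, the expectation is at most $1+\sum_{j\ge1}2^{-j}=2$. □

**Theorem 4.4** *There is an absolute constant $c_0$ such that the following holds for all large $N$. Let $Z=N^{1/(\log^*N+c_0)}$ and $1\le\sigma\le Z$. There is a series-parallel program with at most $N$ jobs on which, with $N$ workstations, every randomized relaxed scheduler with speed $\sigma$ has competitive ratio at least $Z/\sigma$.*

**Proof:** Apply the construction with speed $\lceil\sigma\rceil$ and $s=\lceil2Z/\sigma\rceil$. Then $2Z\le z\le6Z$. Take $c_0=c_1+1$. By (5), both the number of jobs and the number $Q^{10}$ of workstations used are at most
$$(6Z)^{\log^*N+c_1}\le N.$$

After $T$ random phases, $\mathrm{OPT}\ge T$, while $E[\mathrm{ALG}]\le2T/s$ by Lemma 4.3. For each $T$, the same inequalities hold for some fixed pattern. Letting $T$ grow shows that the ratio is at least $s/2\ge Z/\sigma$. □

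Taking $\sigma=1$ matches Theorem 3.1 up to the additive constant beside $\log^*N$. Taking $\sigma=\Theta(\log N)$ does the same for Theorem 3.4, since $Z/\sigma\ge N^{1/(\log^*N+c_0+1)}$ for large $N$.

**Remark 4.5** If $\sigma$ is polylogarithmic in $s$, the construction uses only $n=Q^{10}=s^{10+o(1)}$ workstations. When the size of the program is unrestricted, the ratio is therefore at least $n^{1/10-o(1)}$, even with slack polylogarithmic in $n$. So the logarithmic guarantees that [AAFL96] obtain for chains have no analogue for series-parallel programs. We do not know the optimal exponent of $n$.

## 5 Extensions

### 5.1 The Case of Unequal Lengths

Suppose that Carol's job lengths in the commitment model lie in $[d,Pd]$, and that each of the clairvoyant's jobs is at least $\sigma$ times as long as hers. Assume also that a workstation can hold several of her jobs and rotate among them at no cost.

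**Theorem 5.1** *Under these assumptions, if $P\le N^{O(1)}$ and $n\ge2$, randomized ratio $N^{(1+o(1))/\log^*N}$ is attainable with slack $\sigma=N^{o(1/\log^*N)}\log n$.*

**Proof:** Let $h=(\log^*N)^2$. Divide the jobs into $h$ classes, so that lengths within a class differ by a factor of at most $P^{1/h}$. Carol treats every job of class $\gamma$ as having the largest length $d_\gamma$ in that class. An interval in a trace inherits the class of its job. We make three changes to Section 2.

1. In a type, replace $e$ by a vector with one entry per class. The entry is $\lfloor\log_B(\cdot)\rfloor$ of the number of intervals in the class, or $-\infty$ if there are none.
2. Impose (4) separately for each class, with $B^{-\infty}=0$.
3. Split each batch by class. In the definition of fitting, count only intervals of the batch's class.

The proofs of Lemmas 2.1–2.3 are unchanged. In Lemma 2.4, each batch is charged using the entry for its class, and the bound grows by a factor of at most $h$.

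The number of types is now $M_i=(i+1)^h2^{M_{i-1}}$. Put $H=h\lceil\log(\log^*N+1)\rceil$. For $i\le\log^*N$, we have $M_i+2H\le2^{M_{i-1}+2H}$. Hence $M<\log N$ for
$$k=\log^*N-\log^*(2H)-2=(1-o(1))\log^*N.$$

In Section 3.2, each workstation now deals its available steps cyclically among the classes. The share of class $\gamma$ is divided into blocks of $D_\gamma=\lceil\alpha d_\gamma\log n\rceil$ steps. A block receives a label only if the job drawn is of its class.

Take $\sigma=4\alpha hP^{1/h}\log n$. A clairvoyant job of class $\gamma$ then has length at least $2hD_\gamma$. So $r\ge1$ such jobs on one workstation certify at least $r$ whole blocks of class $\gamma$, as Lemma 3.3 requires. The rest of the proof of Theorem 3.4 is unchanged, and gives ratio $N^{1/k}(\log N)^{O(k)}$. □

### 5.2 The Case when the Program is Unknown

Return to the unit model. A greedy scheduler, which never leaves a workstation idle while a ready job is waiting, needs no advance knowledge of the program. We recall why it finishes within $O(\sqrt N)$ phases, following [Gra66, ABP98].

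Let the program have exactly $N$ jobs and a longest chain of $H$ jobs. Suppose that the greedy scheduler has not finished after $R$ phases. It runs at least $H$ jobs in each phase, so $RH\le N$. At each step, it either runs at least as many jobs as the clairvoyant or runs all ready jobs. The latter happens at most $H$ times. Hence $RN\le N+H\min\{n,N\}$, and so $R\le1+\sqrt{\min\{n,N\}}$.

No scheduler that learns of a job only when it becomes ready can improve on the order $\sqrt N$ for a single execution. Consider a tree with $K$ internal jobs arranged along a path from the root. Each has $K$ children, and the next internal job is a uniformly random one of them. Thus $N=K^2+1$. A phase consists of $K$ steps with one workstation, followed by one step with $K^2$ workstations.

Finding the internal job in a new family of children takes more than $K/2$ attempts with probability at least $1/2$. The first $K$ steps of a phase cannot contain two such long searches. So the scheduler runs $O(1)$ internal jobs in expectation during these steps, and at most one more in the last step. It therefore needs $\Omega(\sqrt N)$ phases in expectation. The improvement to $N^{o(1)}$ thus depends on studying the program before running it.
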